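# Sharp Adaptive Estimation under an Arbitrary Group of Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise James-Stein estimation is sharp adaptive over sets that are nearly invariant under rotations within blocks. Empirical Bayes methods play the same role for permutations. We determine which groups can play this role. Let $G$ be any compact group acting orthogonally on the mean of an $N$-dimensional normal vector with identity covariance. One estimator can come within $o(N)$ of the minimax risk, simultaneously over all $G$-invariant star-shaped sets of radius $O(\sqrt N)$, if and only if two independent noise vectors are at distance $o(\sqrt N)$ modulo $G$. Equivalently, the invariant polynomials of degree $O(N)$ span a space of dimension $e^{o(N)}$. When this condition fails, adaptation fails already over symmetric convex sets. When it holds, one construction works for every group. We deduce a necessary and sufficient condition for sharp adaptive function estimation with geometrically growing blocks, and find the exact ranges of dimensions that permit adaptation for several matrix and tensor problems.

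**Keywords:** Adaptive estimation; Compound decision problem; Empirical Bayes; Invariance; James-Stein estimator; Minimax; Molien series; White noise.

**AMS Subject Classification:** Primary: 62C20; Secondary: 62C12, 62C25, 62G05.

## 1 Introduction

Cai, Low and Zhao (2009) apply the James-Stein rule in blocks of growing size. Their estimator attains the exact minimax constant on every Sobolev ball. On Besov bodies with $p,q\ge2$, and on a weighted $\ell_4$ body, they obtain the constant only up to a factor 1.25. The difference is one of symmetry. A Sobolev ball is nearly invariant under rotations within blocks, and the James-Stein rule imitates the best estimator that knows the orbit of the mean under these rotations. The other sets are in general invariant only under smaller groups.

Zhang (2005) removed the factor for Besov bodies by using empirical Bayes rules, which exploit permutations within blocks. Matsuda (2022) used the rule of Efron and Morris (1972), which exploits rotations on one side of a matrix. A smaller group has more invariant sets, so it yields a stronger adaptation theorem. The trivial group yields none. This paper asks how small the group may be.

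We answer the question for all compact groups $G\subset O(N)$, in the regime where the signal energy is at most of the order of the noise energy. For independent standard normal vectors $Z,Z'$ put

$$\Delta(G)=\frac1N\,E\min_{g\in G}\|Z-gZ'\|^2. \tag{1}$$

One estimator can be minimax to within $o(N)$ over all invariant star-shaped sets of radius $O(\sqrt N)$ if and only if $\Delta(G)\to0$. Thus the action of the group on pure noise decides whether one can adapt to every signal. We also give an algebraic test. The condition holds if and only if

$$\mathcal M_G(z)=\int_G\frac{dg}{\det(I-zg)}=e^{o(N)}\qquad\text{for every }0<z<1,$$

where $dg$ is Haar probability measure.

The estimator is simple to describe. Split the observation into two independent copies. The first copy determines a convex cone, which contains the Bayes estimate for every invariant prior. Project the second copy onto that cone. For rotations this is a form of the James-Stein rule, for permutations it is isotonic regression, and for matrices it is monotone shrinkage of singular values.

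Earlier results concern particular groups. For rotations see Stein (1956) and Beran (1996). For permutations see Robbins (1951), Greenshtein and Ritov (2009), Jiang and Zhang (2009) and Weinstein (2021), and for permutations of vectors see Saha and Guntuboyina (2020). For matrices see Bun, Allez, Bouchaud and Potters (2016). Where these works give error rates, the rates are typically much better than our general bound. McCormack and Hoff (2021) discuss estimating the orbit for general group actions. We know of no earlier necessary and sufficient condition.

Several of our tools are borrowed. Splitting a Gaussian observation is a standard device in aggregation (Nemirovski (2000)). The view of empirical Bayes as a regression is in Stigler (1990), and Ignatiadis, Saha, Sun and Muralidharan (2023) implement it with replicates. Koenker and Mizera (2014) exploit the monotonicity of scalar Bayes rules. For reflection groups our cone is the fundamental region of Eaton and Perlman (1977). The functions $h_u$ of Section 3 are the max filters of Cahill, Iverson, Mixon and Packer (2022).

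Section 2 constructs the estimator and Section 3 proves the characterization. Section 4 treats function estimation and Section 5 treats particular groups.

## 2 The estimator

Observe

$$Y=\theta+\sigma Z,\qquad Z\sim N(0,I_N),$$

with $\sigma$ known. Write $R(\theta,\hat\theta)=E_\theta\|\hat\theta-\theta\|^2$, and let $R_*(K,\sigma^2)$ be the minimax risk over $K$. Except in Section 4 we take $\sigma=1$ and write $R_*(K)$. The letters $c,C$ denote positive constants, which are absolute in Sections 2 and 3.

Let $G$ be a closed subgroup of $O(N)$. The minimax risk over a single orbit is

$$r_G(\theta,\sigma^2)=R_*(G\theta,\sigma^2).$$

The Bayes rule for the Haar distribution on $G\theta$ is equivariant, so its risk is constant on the orbit and equals $r_G(\theta,\sigma^2)$.

A set $K$ is *star-shaped* if $aK\subset K$ for $0\le a\le1$. Its radius is $\rho(K)=\sup_{\theta\in K}\|\theta\|$. If $K$ is invariant and star-shaped, $\theta\in K$ and $a\ge1$, then

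$$r_G(\theta,a\sigma^2)\le R_*(K,a\sigma^2)=aR_*(K/\sqrt a,\sigma^2)\le aR_*(K,\sigma^2). \tag{2}$$

For $y\in\mathbb R^N$ define the closed convex cone

$$D(y)=\{u:\ \langle u,gy\rangle\le\langle u,y\rangle\ \text{ for all }g\in G\}.$$

It contains $y$ and is unchanged when $y$ is multiplied by a positive number. Every orbit meets it, since a point of $Gu$ that maximizes the inner product with $y$ lies in $D(y)$.

Let $\Pi_D$ be the projection onto a closed convex cone $D$. We use the identity

$$\|\Pi_Dx\|=\sup\{\langle u,x\rangle:u\in D,\ \|u\|\le1\}. \tag{3}$$

The statistical dimension of $D$ is $\delta(D)=E\|\Pi_DZ\|^2$; see Amelunxen, Lotz, McCoy and Tropp (2014).

Fix $0<t\le1$ and put $s^2=1+t^{-2}$. The estimator is constructed in three steps.

1. Draw $W\sim N(0,I_N)$ independently of $Y$, and set $Y'=Y+t\sigma W$ and $Y''=Y-\sigma W/t$. These vectors are independent, have mean $\theta$, and have covariances $(1+t^2)\sigma^2I$ and $s^2\sigma^2I$.

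2. Compute $V=\Pi_{D(Y')}Y''$.

3. Set $\hat\theta_t=E(V\mid Y)$.

For $G=O(N)$ the cone is the ray through $Y'$, and $V=(\langle Y',Y''\rangle/\|Y'\|^2)_+Y'$. Here $\langle Y',Y''\rangle$ has conditional mean $\|Y\|^2-N\sigma^2$ given $Y$, so we recognize the positive-part James-Stein factor.

**Theorem 1** *Let $\sigma=1$ and $\bar\delta=E_\theta\,\delta(D(Y'))$. For every $G$ and $\theta$,*

$$R(\theta,\hat\theta_t)\le r_G(\theta,1+t^2)+2s\|\theta\|\,\bar\delta^{1/2}+2s^2\bar\delta. \tag{4}$$

**Proof:** The function

$$F(y)=\log\int_G\exp\{\langle y,g\theta\rangle/(1+t^2)\}\,dg$$

is convex and invariant. The Bayes rule for the orbit at variance $1+t^2$ is $\beta(y)=(1+t^2)\nabla F(y)$. By convexity,

$$\langle\nabla F(y),gy-y\rangle\le F(gy)-F(y)=0.$$

Hence $\beta(y)\in D(y)$.

Write $Y''=\theta+s\xi$, $D=D(Y')$ and $\beta=\beta(Y')$. Since $\|V-Y''\|\le\|\beta-Y''\|$,

$$\|V-\theta\|^2\le\|\beta-\theta\|^2+2s\langle\xi,V\rangle-2s\langle\xi,\beta\rangle.$$

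The first term on the right has mean $r_G(\theta,1+t^2)$. The last has mean zero, because $\xi$ is independent of $Y'$. By (3),

$$\langle\xi,V\rangle\le\|\Pi_D\xi\|\,\|V\|,\qquad \|V\|\le\|\theta\|+s\|\Pi_D\xi\|.$$

Since $E\|\Pi_D\xi\|^2=\bar\delta$, the Cauchy-Schwarz inequality gives (4) for $V$. Step 3 does not increase the risk. ∎

## 3 Sharp adaptivity over invariant classes

Define the normalized cost of adaptation by

$$\operatorname{Reg}(G)=\inf_{\hat\theta}\ \sup_K\ \frac{\sup_{\theta\in K}R(\theta,\hat\theta)-R_*(K)}{N+\rho(K)^2},$$

where $K$ runs over the bounded invariant star-shaped sets. Write $\Delta=\Delta(G)$, and note that $0<\Delta\le2$. Our first main result bounds this cost from both sides, with constants that depend on neither the group nor the dimension.

**Theorem 2** *For every $N$ and every closed subgroup $G$ of $O(N)$,*

$$\operatorname{Reg}(G)\le C\Delta^{1/24},$$

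*and $\hat\theta_t$ with $t=(\Delta/2)^{1/48}$ satisfies this bound. If $\Delta\ge6N^{-1/2}$, then*

$$\operatorname{Reg}(G)\ge(\Delta^2/68)^3,$$

*even when $K$ is restricted to compact convex sets with $K=-K$.*

Let $d_G(x,y)=\min_g\|x-gy\|$. Let $H(\eta)$ be the logarithm of the smallest size of an $\eta$-net of the unit ball for $d_G$. Put $\delta_*=\inf_x\delta(D(x))$, and note that $1/2\le\delta_*\le N$. By Molien's formula, $\mathcal M_G(z)=\sum_ka_kz^k$, where $a_k$ is the dimension of the space of invariant homogeneous polynomials of degree $k$.

**Theorem 3** *For a sequence of closed subgroups $G\subset O(N)$ with $N\to\infty$, the following are equivalent.*

*(i) For each $A>0$ there are estimators with $\sup_KR(\theta,\hat\theta)\le R_*(K)+o(N)$, uniformly over invariant compact convex sets $K=-K$ with $\rho(K)^2\le AN$.*

*(ii) One sequence of estimators satisfies this bound for every $A$, uniformly over invariant star-shaped sets with $\rho(K)^2\le AN$.*

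*(iii) There are $t\to0$ and estimators such that, for every $A$, $R(\theta,\hat\theta)\le r_G(\theta,1+t^2)+o(N)$ uniformly over $\|\theta\|^2\le AN$.*

*(iv) $\Delta(G)\to0$.*

*(v) $\delta_*=o(N)$.*

*(vi) $H(\eta)=o(N)$ for every $\eta>0$.*

*(vii) $\log\mathcal M_G(z)=o(N)$ for every $0<z<1$.*

*(viii) $\log\sum_{k\le AN}a_k=o(N)$ for every $A>0$.*

Before the proofs we recall some standard Gaussian inequalities; see Ledoux and Talagrand (1991) and Ledoux (2001).

- If $f_1,\dots,f_m$ are 1-Lipschitz, then $E\max_i|f_i(Z)-Ef_i(Z)|^2\le C\log(2m)$.
- The Poincaré inequality states that $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$.
- Sudakov's inequality states that a bounded set $T$ has an $\eta$-net whose size has logarithm at most $C\eta^{-2}(E\sup_{u\in T}\langle u,Z\rangle)^2$.

Let $\gamma$ be the $N(0,vI)$ density, $W_2$ the quadratic Wasserstein distance and $\mathrm{KL}$ the Kullback-Leibler divergence. Talagrand's transport inequality and the logarithmic Sobolev inequality give

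$$W_2^2(p,\gamma)\le2v\,\mathrm{KL}(p,\gamma)\le v^2\int\|\nabla\log(p/\gamma)\|^2p. \tag{5}$$

The first lemma is the main step. It carries information about pure noise over to every signal.

**Lemma 1** *We have $\delta_*\le8N\Delta^{1/2}$ and $H(\eta)\le C\delta_*/\eta^2$. Moreover, for every $\theta$,*

$$E\,\delta(D(\theta+Z))\le C(N+\|\theta\|^2)\,\Delta^{1/8}. \tag{6}$$

**Proof:** Put $h_u(y)=\max_g\langle u,gy\rangle$. Then

$$|h_u(y)-h_u(y')|\le\|u\|\,d_G(y,y'),\qquad |h_u(y)-h_{u'}(y)|\le\|y\|\,d_G(u,u'). \tag{7}$$

With $Y=\theta+Z$, define

$$\Omega(\theta)^2=E\sup_{\|u\|\le1}|h_u(Y)-Eh_u(Y)|^2.$$

We first show that

$$E\,\delta(D(Y))\le8\sqrt N\,\Omega(\theta). \tag{8}$$

Let $\xi$ be an independent copy of $Z$ and let $0<a\le1$. The vector $Y_a=\theta+\sqrt{1-a^2}\,Z+a\xi$ has the same law as $Y$. If $u\in D(Y)$ and $\|u\|\le1$, then $\langle u,Y\rangle=h_u(Y)$ and $\langle u,Y_a\rangle\le h_u(Y_a)$. Therefore

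$$a\langle u,\xi\rangle=\langle u,Y_a-Y\rangle+(1-\sqrt{1-a^2})\langle u,Z\rangle\le h_u(Y_a)-h_u(Y)+a^2\|Z\|.$$

Take the supremum over $u$, use (3), and take $L_2$ norms. This gives

$$a\{E\,\delta(D(Y))\}^{1/2}\le2\Omega(\theta)+a^2\sqrt N.$$

If $2\Omega(\theta)\le\sqrt N$, the choice $a^2=2\Omega(\theta)/\sqrt N$ proves (8). Otherwise (8) follows from $\delta\le N$.

At $\theta=0$, the first inequality in (7) gives

$$|h_u(Z)-Eh_u(Z')|\le E\{d_G(Z,Z')\mid Z\},\qquad\|u\|\le1.$$

Thus $\Omega(0)^2\le N\Delta$, and (8) yields $\delta_*\le8N\Delta^{1/2}$.

For any $x$, every orbit meets $D(x)$. A Euclidean net of the intersection of $D(x)$ with the unit ball is therefore a $d_G$-net of the whole unit ball. Sudakov's inequality and (3) give $H(\eta)\le C\delta_*/\eta^2$.

Now let $\theta$ be arbitrary and put $S=N+\|\theta\|^2=E\|Y\|^2$. Replace $u$ by the nearest point of an $\eta$-net. By (7) and the maximal inequality for Lipschitz functions,

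$$\Omega(\theta)\le2\eta\sqrt S+C\{1+H(\eta)\}^{1/2}.$$

The choice $\eta=(\delta_*/S)^{1/4}$ gives $\Omega(\theta)\le C(\delta_*S)^{1/4}$. Inserting this in (8), we obtain

$$E\,\delta(D(Y))\le CN^{3/4}S^{1/4}\Delta^{1/8},$$

which implies (6). ∎

The second lemma supplies the lower bound. Let $K_x$ be the convex hull of $Gx\cup(-Gx)$. It is compact, invariant and symmetric, and has radius $\|x\|$.

**Lemma 2** *Suppose $\Delta\ge6N^{-1/2}$ and $\tau\ge64/\Delta^2$. If $\vartheta\sim N(0,\tau I)$, then every estimator, randomized or not, satisfies*

$$E\{R(\vartheta,\hat\theta)-R_*(K_\vartheta)\}\ge\frac N{(1+\tau)^2}. \tag{9}$$

**Proof:** Put $v=1+\tau$ and $\lambda=\tau/v$. The Bayes risk for the prior $N(0,\tau I)$ is $\lambda N$, so $E\,R(\vartheta,\hat\theta)\ge\lambda N$. It remains to bound $R_*(K_\vartheta)$ from above.

Fix $x$ and a prior $\pi$ on $K_x$. Let $p$ be the marginal density of $Y$, let $\beta$ be the posterior mean, and let $\gamma$ be the $N(0,vI)$ density. Since $\beta(y)=y+\nabla\log p(y)$,

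$$\beta(y)-\lambda y=\nabla\log(p/\gamma)(y).$$

By (5), the Bayes risk of $\pi$ is

$$E\|\lambda Y-\theta\|^2-E\|\beta(Y)-\lambda Y\|^2\le\lambda N+v^{-2}\{\|x\|^2-\tau N-W_2^2(p,\gamma)\}.$$

The function $\operatorname{dist}(\cdot,K_x)$ is 1-Lipschitz, and its $L_2(p)$ norm is at most $\sqrt N$. Let $q(x)$ be its $L_2(\gamma)$ norm. Then $W_2(p,\gamma)\ge q(x)-\sqrt N$. The minimax risk over a compact set is the supremum of the Bayes risks, so

$$R_*(K_x)\le\lambda N+v^{-2}\{\|x\|^2-\tau N-(q(x)-\sqrt N)_+^2\}. \tag{10}$$

Write $\vartheta=\sqrt\tau Z$ and $h_\pm=h_Z(\pm Z')$. By (1), $Eh_\pm=N(1-\Delta/2)$. The Poincaré inequality gives $\operatorname{Var}h_\pm\le2N$. Consequently

$$E\max(h_+,h_-)\le N(1-\Delta/2)+\sqrt{2N}\le N(1-\Delta/4).$$

Taking the inner product with $Z'$ shows that

$$\|Z'\|\operatorname{dist}(\sqrt v\,Z',K_\vartheta)\ge\sqrt\tau\,\{\|Z'\|^2-\max(h_+,h_-)\}.$$

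The right side has mean at least $\sqrt\tau N\Delta/4\ge2N$. By Cauchy-Schwarz, $E\,q(\vartheta)^2\ge4N$. Minkowski's inequality then gives $E(q(\vartheta)-\sqrt N)_+^2\ge N$. Averaging (10), we find $E\,R_*(K_\vartheta)\le\lambda N-N/v^2$. ∎

**Proof of Theorem 2:** Since $D(Y')$ has the law of $D(\theta/\sqrt{1+t^2}+Z)$, (4) and (6) give

$$R(\theta,\hat\theta_t)\le r_G(\theta,1+t^2)+C(N+\|\theta\|^2)\left(\frac{\Delta^{1/16}}t+\frac{\Delta^{1/8}}{t^2}\right). \tag{11}$$

For $\theta\in K$, (2) bounds the first term on the right by $R_*(K)+t^2N$. The stated choice of $t$ gives the upper bound.

Suppose an estimator has excess risk at most $r\{N+\rho(K)^2\}$ on every set $K=K_x$. By (9), $N/(1+\tau)^2\le rN(1+\tau)$. Take $\tau=64/\Delta^2$ and use $1+\tau\le68/\Delta^2$. ∎

**Proof of Theorem 3:** Inequality (11) shows that (iv) implies (iii). By (2), (iii) implies (ii), which clearly implies (i).

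*(i) implies (iv).* Suppose $\Delta\ge\Delta_0>0$ along a subsequence. Put $\tau=64/\Delta_0^2$ and $B=\{x:\|x\|^2\le2\tau N\}$. Given an estimator, project it onto $B$. This does not increase its risk on $B$, and its risk at $x\notin B$ becomes at most $4\|x\|^2$. Since $E(\|\vartheta\|^2;\vartheta\notin B)=o(N)$, (9) shows that for large $N$ in the subsequence there is $x\in B$ with

$$\sup_{\theta\in K_x}R(\theta,\hat\theta)\ge R_*(K_x)+\frac N{2(1+\tau)^2}. \tag{12}$$

This contradicts (i) with $A=2\tau$.

By Lemma 1, (iv) implies (v) and (v) implies (vi).

*(vi) implies (vii).* We have $\|(I-zg)x\|^2=(1-z)^2\|x\|^2+z\|x-gx\|^2$. A Gaussian integration therefore gives

$$\mathcal M_G(z)=(2\pi)^{-N/2}\int e^{-(1-z)^2\|x\|^2/2}\,\varphi(x)\,dx,\qquad \varphi(x)=\int_Ge^{-z\|x-gx\|^2/2}\,dg.$$

Since $\varphi\le1$, the region $\|x\|>L\sqrt N$ contributes at most

$$(1-z)^{-N}P\{\|Z\|>L(1-z)\sqrt N\}.$$

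This is at most 1 for a suitable $L=L(z)$ and all $N$.

Take a $d_G$-net $\{x_i\}$ of the ball of radius $L\sqrt N$, with mesh $\eta L\sqrt N$ and size $e^{H(\eta)}$. If $x$ is in this ball and $\|x-x_i\|\le\eta L\sqrt N$, then

$$\|x-gx\|^2\ge\|x_i-gx\|^2-4\eta L^2N.$$

Hence

$$\varphi(x)\le e^{2\eta L^2N}\int_Ge^{-z\|x_i-gx\|^2/2}\,dg.$$

Both sides are invariant functions of $x$, so the bound holds whenever $x$ is in the ball and $d_G(x,x_i)\le\eta L\sqrt N$. Integrate the right side over $\mathbb R^N$ and sum over $i$ to obtain

$$\mathcal M_G(z)\le1+z^{-N/2}\exp\{H(\eta)+2\eta L^2N\}.$$

Since $\eta$ is arbitrary, $\limsup N^{-1}\log\mathcal M_G(z)\le\frac12\log(1/z)$. The function $\mathcal M_G$ is increasing and at least 1, so letting $z\uparrow1$ on the right proves (vii).

*(vii) implies (iv).* Let $\gamma$ be the standard normal density. Let $Q_w(x,y)\gamma(y)$ be the $N(wx,(1-w^2)I)$ density at $y$, and put $p_x(y)=\gamma(y)\int_GQ_w(gx,y)\,dg$. The Mehler kernels $Q_w$ satisfy

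$$\int Q_w(x,y)Q_w(x',y)\gamma(y)\,dy=Q_{w^2}(x,x'),\qquad EQ_z(Z,gZ)=\frac1{\det(I-zg)}.$$

It follows that $E\int p_Z^2/\gamma=\mathcal M_G(w^2)$. By Jensen's inequality, $E\,\mathrm{KL}(p_Z,\gamma)\le\log\mathcal M_G(w^2)$.

The function $d_G(x,\cdot)$ is 1-Lipschitz. Its second moment under $p_x$ is at most $(1-w)^2\|x\|^2+(1-w^2)N$, which has mean $2(1-w)N$ when $x=Z$. Thus (5) and Minkowski's inequality give

$$\sqrt{N\Delta}\le\sqrt{2(1-w)N}+\sqrt{2\log\mathcal M_G(w^2)}.$$

Let $N\to\infty$ and then $w\uparrow1$.

*(vii) is equivalent to (viii).* In one direction, $\sum_{k\le AN}a_k\le z^{-AN}\mathcal M_G(z)$, and $z$ may be taken close to 1. In the other, comparison with the space of all polynomials gives

$$\sum_{k>AN}a_kz^k\le z^{AN/2}(1-\sqrt z)^{-N}\le1$$

for $A$ large enough, depending only on $z$. ∎

**Remark:** The exponents in Theorem 2 have not been optimized. In (iii) the oracle works at variance $1+t^2$. By (2) this is harmless for star-shaped sets. We do not know whether the inflation can be removed for individual orbits of a general group.

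## 4 Function estimation

Expand the white noise model in an orthonormal basis and group the coefficients in blocks. We then observe

$$y_j=\theta_j+n^{-1/2}z_j,\qquad z_j\sim N(0,I_{N_j})\text{ independently},\quad j\ge1.$$

Assume $N_j\asymp b^j$ for some $b>1$, as for wavelet resolution levels. Let $G=\prod_jG_j$, where $G_j$ is a closed subgroup of $O(N_j)$. Write $R_n^*(\Theta)=R_*(\Theta,1/n)$. We say that $\Theta$ has *order* $\alpha>0$ if

$$\sup_{\theta\in\Theta}\sup_jN_j^\alpha\|\theta_j\|<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}n^{2\alpha/(2\alpha+1)}R_n^*(\Theta)>0.$$

The Besov bodies $B^\alpha_{p,q}$ with $p\ge2$ have order $\alpha$.

We use the following aggregation bound of Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Let $X\sim N(\theta,vI)$, let $u_1,\dots,u_m$ be fixed vectors, and let $\bar u$ be their average with weights proportional to $\exp\{-\|X-u_i\|^2/(4v)\}$. Then

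$$E\|\bar u-\theta\|^2\le\min_i\|u_i-\theta\|^2+4v\log m. \tag{13}$$

Split the blocks $j\le\log_bn$ as in Step 1, with $t_0=1/\log n$, and estimate the remaining blocks by zero. From the first copy form one candidate for each pair of integers $0\le J_0<J_1\le\log_bn$:

- On blocks $j\le J_0$, keep the observation.
- On blocks $J_0<j\le J_1$, apply $\hat\theta_t$ for the group $G_j$, with $t=1/(J_1-J_0)$.
- On later blocks, use zero.

Aggregate the candidates by (13) using the second copy, and average over the randomization. Call the result $\tilde\theta$. It depends only on $n$ and the groups.

**Theorem 4** *If $\Delta(G_j)\to0$, then*

$$\lim_{n\to\infty}\frac{\sup_{\theta\in\Theta}R(\theta,\tilde\theta)}{R_n^*(\Theta)}=1 \tag{14}$$

*for every $\alpha>0$ and every $G$-invariant star-shaped set $\Theta$ of order $\alpha$.*

*If $\Delta(G_j)\not\to0$, then for every $\alpha>0$ and every sequence of estimators there is a fixed $G$-invariant, compact, convex, symmetric set of order $\alpha$ on which the upper limit of the corresponding ratio exceeds 1.*

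**Proof:** Put $\psi_n=n^{-2\alpha/(2\alpha+1)}$. By (13), aggregation costs $O(n^{-1}\log^3n)=o(\psi_n)$.

Choose $j_n$ with $N_{j_n}\asymp n^{1/(2\alpha+1)}$. Fix $L$ and consider the candidate with $J_0=j_n-L$ and $J_1=j_n+L$, so that $t=1/(2L)$. The blocks outside this window contribute at most $C(b^{-L}+b^{-2\alpha L})\psi_n$, where $C$ does not depend on $L$.

Inside the window, $n\|\theta_j\|^2\le C_LN_j$ uniformly over $\Theta$. By the rescaled form of (11), these blocks contribute at most

$$\sum_jr_{G_j}(\theta_j,a/n)+o(\psi_n),\qquad a=(1+t^2)(1+t_0^2).$$

The Haar distribution on $G\theta$ is a product, so the sum is at most its Bayes risk at variance $a/n$. By (2) this is at most $aR_n^*(\Theta)$. Divide by $R_n^*(\Theta)\ge c\psi_n$, let $n\to\infty$, and then let $L\to\infty$. This proves (14).

For the converse, choose an infinite set $\mathcal J$ of indices on which $\Delta(G_j)\ge\Delta_0>0$. We may assume that its gaps are at least 2 and tend to infinity. For $j\in\mathcal J$ put $n_j=\lceil N_j^{2\alpha+1}\rceil$.

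When all other blocks have mean zero, the $j$th block of the given estimator is a randomized estimator based on $y_j$. Discard finitely many elements of $\mathcal J$. Then (12) provides invariant, compact, convex, symmetric sets $K_j$ of radius at most $CN_j^{-\alpha}$, on which the maximum risk at $n=n_j$ is at least $R^*_{n_j}(K_j)+c_0\psi_{n_j}$. Here $c_0>0$ does not depend on $j$.

For $j\notin\mathcal J$ let $K_j$ be the Euclidean ball of radius $\mu N_j^{-\alpha}$, and put $\Theta=\prod_jK_j$. The minimax risk of a ball of radius $\rho$ in $\mathbb R^N$ is of order $\min(\rho^2,N/n)$. Since one of any two consecutive blocks carries a ball, $\Theta$ has order $\alpha$.

Estimate each block $i\ne j$ by either $y_i$ or zero. Because the gaps of $\mathcal J$ grow, for $j\in\mathcal J$ we obtain

$$R^*_{n_j}(\Theta)\le R^*_{n_j}(K_j)+\{C\mu^{2/(2\alpha+1)}+o(1)\}\psi_{n_j}.$$

Choose $\mu$ so that $C\mu^{2/(2\alpha+1)}\le c_0/2$. The excess risk over $\Theta$ at $n_j$ is then at least $(c_0/2-o(1))\psi_{n_j}$, while $R^*_{n_j}(\Theta)=O(\psi_{n_j})$. ∎

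**Remark:** With permutations in each resolution level, (14) includes Zhang's exact adaptation over Besov bodies with $p\ge2$. By Theorem 5 below, it also covers any star-shaped class of order $\alpha$ that is invariant under row permutations of vector-valued coefficients of fixed dimension. Likewise it covers classes defined by the singular values of matrix-valued blocks.

## 5 Particular groups

Call a sequence of groups *adaptable* if it satisfies the conditions of Theorem 3. In each case below $N\to\infty$.

**Theorem 5**

*(a) Independent rotations of $\kappa$ blocks of coordinates are adaptable if and only if $\kappa=o(N)$.*

*(b) The group of all permutations of coordinates, with or without sign changes, is adaptable. So is $O(m)\times O(p)$ acting on the two sides of an $m\times p$ matrix, for all shapes.*

*(c) A sequence of finite groups can be adaptable only if $\log|G|/N\to\infty$.*

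*(d) The permutations of the rows of an $m\times p$ matrix are adaptable if and only if $p=o(\log m)$.*

*(e) The group $O(m)$ acting on the left of an $m\times p$ matrix is adaptable if and only if $p=o(m)$.*

*(f) Fix $k\ge3$ and let $m_1\ge\dots\ge m_k\ge2$. The group $O(m_1)\times\dots\times O(m_k)$ acting on $m_1\times\dots\times m_k$ tensors is adaptable if and only if $m_2\cdots m_k=o(m_1)$.*

**Proof:** (a) The invariants are the polynomials in the $\kappa$ squared norms, so $\mathcal M_G(z)=(1-z^2)^{-\kappa}$.

(b) For permutations and almost every $y$, the cone $D(y)$ consists of the vectors ordered like $y$. With sign changes it consists of the vectors whose signs agree with those of $y$ and whose absolute values are ordered like $|y_i|$. For matrices, the equality case of von Neumann's trace inequality shows that $D(y)$ consists of the matrices with the singular vectors of $y$ and nonnegative singular values in the same order.

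In each case $D(y)$ is isometric to a subcone of $\{u_1\ge\dots\ge u_l\}\subset\mathbb R^l$ for some $l\le N$. The latter cone has statistical dimension $\sum_{i\le l}1/i$ (Amelunxen et al. (2014)). Hence

$$\delta(D(y))\le1+\log N\quad\text{for almost every }y, \tag{15}$$

and condition (v) holds.

(c) The identity element alone gives $\mathcal M_G(z)\ge(1-z)^{-N}/|G|$. Let $z$ be close to 1.

(d) Necessity follows from (c) and $\log m!\le m\log m$. For sufficiency, the orbit sums of monomials form a basis of the invariants. They are indexed by multisets of at most $m$ nonconstant monomials $\omega$ in $p$ variables. Therefore

$$\log\mathcal M_G(z)\le-\sum_\omega\log(1-z^{\deg\omega})\le(1-z)^{-p-1}.$$

This is $m^{o(1)}$ when $p=o(\log m)$.

For (e) and (f) we need a lower bound. By Szarek (1982), the operator-norm ball of radius $\varepsilon\le1$ about $I$ in $O(m)$ has Haar measure at least $\frac12(c\varepsilon)^{m(m-1)/2}$. Let $\Gamma$ be a product of at most $k$ orthogonal groups, of total dimension $d$. Suppose it acts on $\mathbb R^{N'}$ in such a way that $\|g-I\|\le2\sum_i\|g_i-I\|$. Restrict Molien's integral to $\max_i\|g_i-I\|\le(1-z)/(2k)$. There $\|I-zg\|\le2(1-z)$, so

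$$\log\mathcal M_\Gamma(z)\ge(N'-d)\log\frac1{1-z}-C_k(N'+d). \tag{16}$$

(e) If $p\le m$, the invariants of $X$ are the polynomials in the entries of the symmetric matrix $X^TX$, and these entries are algebraically independent (Weyl (1939)). Thus $\mathcal M_G(z)=(1-z^2)^{-p(p+1)/2}$, which settles this range. If $p>m$, then $d\le N/2$, and (16) rules out (vii).

(f) Put $p=m_2\cdots m_k$. If $p=o(m_1)$, the subgroup $O(m_1)$ is adaptable by (e), and enlarging a group decreases $\Delta$.

For the converse let $\Gamma=\prod_{i\ge2}O(m_i)$. Since $\sum_{i\ge2}(m_i-1)\le p/2$ and $m_2\le p/2$,

$$\dim\Gamma\le m_2p/4\le p^2/8.$$

If $p>m_1$, then $\dim G\le m_1^2/2+m_2p/4\le3N/4$, and (16) applies directly. If $cm_1\le p\le m_1$, the description of the invariants in (e) gives $\mathcal M_G(z)=\mathcal M_\Gamma(z^2)$, with $\Gamma$ acting on symmetric $p\times p$ matrices. Now $N'=p(p+1)/2\le N$ and

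$$N'-\dim\Gamma\ge3p^2/8\ge3cN/8.$$

Again (16) rules out (vii). ∎

Part (c) excludes sign changes, cyclic shifts, and relabelings of the vertices of a weighted graph. Part (d) gives the exact range of dimensions in which the multivariate version of Robbins' problem is solvable in the sense of Theorem 3. Parts (b) and (f) separate matrices from tensors: adaptation over all invariant convex sets is possible for matrices of every shape, and impossible for cubical tensors of order three.

**Remark:** For the groups in (b) one should insert (15) directly in Theorem 1. For every invariant star-shaped $K$ this gives

$$\sup_{\theta\in K}R(\theta,\hat\theta_t)\le(1+t^2)R_*(K)+2s\rho(K)\sqrt{1+\log N}+2s^2(1+\log N).$$

For fixed $t$, the risk ratio is therefore at most $1+t^2+o(1)$ whenever $\rho(K)\sqrt{\log N}+\log N=o(R_*(K))$. This includes sets whose minimax risk is far smaller than $N$.

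## References

Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014), 'Living on the Edge: Phase Transitions in Convex Programs with Random Data', *Information and Inference*, 3, 224-294.

Beran, R. (1996), 'Stein Estimation in High Dimensions: A Retrospective', in *Research Developments in Probability and Statistics*, Utrecht: VSP, 91-110.

Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016), 'Rotational Invariant Estimator for General Noisy Matrices', *IEEE Transactions on Information Theory*, 62, 7475-7490.

Cahill, J., Iverson, J.W., Mixon, D.G. and Packer, D. (2022), 'Group-Invariant Max Filtering', arXiv:2205.14039.

Cai, T.T., Low, M.G. and Zhao, L.H. (2009), 'Sharp Adaptive Estimation by a Blockwise Method', *Journal of Nonparametric Statistics*, 21, 839-850.

Dalalyan, A. and Tsybakov, A.B. (2008), 'Aggregation by Exponential Weighting, Sharp PAC-Bayesian Bounds and Sparsity', *Machine Learning*, 72, 39-61.

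Eaton, M.L. and Perlman, M.D. (1977), 'Reflection Groups, Generalized Schur Functions, and the Geometry of Majorization', *The Annals of Probability*, 5, 829-860.

Efron, B. and Morris, C. (1972), 'Empirical Bayes on Vector Observations: An Extension of Stein's Method', *Biometrika*, 59, 335-347.

Greenshtein, E. and Ritov, Y. (2009), 'Asymptotic Efficiency of Simple Decisions for the Compound Decision Problem', *IMS Lecture Notes-Monograph Series*, 57, 266-275.

Ignatiadis, N., Saha, S., Sun, D.L. and Muralidharan, O. (2023), 'Empirical Bayes Mean Estimation with Nonparametric Errors via Order Statistic Regression on Replicated Data', *Journal of the American Statistical Association*, 118, 987-999.

Jiang, W. and Zhang, C.-H. (2009), 'General Maximum Likelihood Empirical Bayes Estimation of Normal Means', *The Annals of Statistics*, 37, 1647-1684.

Koenker, R. and Mizera, I. (2014), 'Convex Optimization, Shape Constraints, Compound Decisions, and Empirical Bayes Rules', *Journal of the American Statistical Association*, 109, 674-685.

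Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence: American Mathematical Society.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Leung, G. and Barron, A.R. (2006), 'Information Theory and Mixing Least-Squares Regressions', *IEEE Transactions on Information Theory*, 52, 3396-3410.

Matsuda, T. (2022), 'Adapting to General Quadratic Loss via Singular Value Shrinkage', arXiv:2205.13840.

McCormack, A. and Hoff, P. (2021), 'Equivariant Estimation of Fréchet Means', arXiv:2104.03397.

Nemirovski, A. (2000), 'Topics in Non-Parametric Statistics', in *Lecture Notes in Mathematics*, 1738, Berlin: Springer, 85-277.

Robbins, H. (1951), 'Asymptotically Subminimax Solutions of Compound Statistical Decision Problems', *Proceedings of the Second Berkeley Symposium*, 131-148.

Saha, S. and Guntuboyina, A. (2020), 'On the Nonparametric Maximum Likelihood Estimator for Gaussian Location Mixture Densities with Application to Gaussian Denoising', *The Annals of Statistics*, 48, 738-762.

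Stein, C. (1956), 'Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution', *Proceedings of the Third Berkeley Symposium*, 1, 197-206.

Stigler, S.M. (1990), 'A Galtonian Perspective on Shrinkage Estimators', *Statistical Science*, 5, 147-155.

Szarek, S.J. (1982), 'Nets of Grassmann Manifold and Orthogonal Group', in *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa, 169-185.

Weinstein, A. (2021), 'On the Minimum Attainable Risk in Permutation Invariant Problems', arXiv:2110.06250.

Weyl, H. (1939), *The Classical Groups*, Princeton: Princeton University Press.

Zhang, C.-H. (2005), 'General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation', *The Annals of Statistics*, 33, 54-100.
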